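# Classical Acceleration for $\ell_1$-Regularized PageRank on Lattices: A 4/3 Work Exponent in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fountoulakis and Martínez-Rubio bound the degree-weighted work of FISTA on $\ell_1$-regularized PageRank by $\widetilde O(1/(\rho\sqrt\alpha))$ plus an overhead for spurious activations, assuming that these stay in a given set. Here $\alpha$ is the teleportation parameter and $\rho$ the regularization weight. We study the overhead on the lattice $\mathbb Z^d$, where all degrees are equal. For fixed $d\ge3$ and objective accuracy $\rho^2$, the largest work of FISTA over $\alpha$ lies between $\Omega(\rho^{-(4d+2)/(3d+1)})$ and $O(\rho^{-(4d+6)/(3d+1)})$. Both exponents tend to $4/3$, while ISTA needs only $\widetilde O(\rho^{-1-2/d})$ work for every $\alpha$. At $\alpha\asymp\rho^{8/(3d+1)}$ and polynomially small accuracy, FISTA activates polynomially more than $1/\rho$ vertices if $d\ge2$, violates the bound $\widetilde O(1/(\rho\sqrt\alpha))$ if $d\ge4$, and is polynomially slower than ISTA if $d\ge6$. On the planar grid with one pendant path, for suitable parameters, FISTA spends $\widetilde\Omega(\rho^{-8/7}\alpha^{-1/2})$ work before two consecutive iterates reach a polynomially small accuracy.

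## 1 Introduction

The $\ell_1$-regularized PageRank vector of a seed vertex $v$ is the minimizer $x^\star$ of

$$F_\rho(x)=\underbrace{\tfrac12x^\top Qx-\alpha\,e_v^\top D^{-1/2}x}_{f(x)}+\alpha\rho\|D^{1/2}x\|_1,\qquad Q=\tfrac{1+\alpha}2I-\tfrac{1-\alpha}2D^{-1/2}AD^{-1/2},\tag{RPPR}$$

where $A$ and $D$ are the adjacency and degree matrices. Its support $S^\star$ has volume (total degree) at most $1/\rho$. A proximal-gradient step costs the volume of the current support. The non-accelerated method ISTA never leaves $S^\star$, and its total work is $\widetilde O(1/(\alpha\rho))$ [FRS+19].

**Motivation.** The accelerated method FISTA [BT09] needs only $\widetilde O(1/\sqrt\alpha)$ iterations, but it can leave $S^\star$. Fountoulakis and Martínez-Rubio [FM26] run it on $F_{2\rho}$. When its spurious activations stay in a set $\mathcal B$, they prove the work bound

$$O\Big(\frac1{\rho\sqrt\alpha}\log\frac\alpha\varepsilon+\frac{\sqrt{\operatorname{vol}(\mathcal B)}}{\rho\alpha^{3/2}}\Big).$$

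They also construct stars on which FISTA activates the center and loses to ISTA. Both this example and their experiments on real graphs attribute the slowdown to vertices of high degree. One may therefore hope that the overhead disappears on regular graphs of bounded degree and slow growth. We test this on $\mathbb Z^d$.

**Negative result.** On a lattice, momentum makes the seed emit a spherical wave. After $k$ steps the wave has radius of order $k$ and thickness of order $\sqrt k$. We prove that, for small enough $\alpha$, soft-thresholding cannot remove it before $k\asymp\rho^{-4/(3d+1)}$. By then it has swept through far more than $1/\rho$ vertices, and FISTA has paid for them.

**Total work bound.** The same wave limits the cost. For $d\ge3$ the method has dissipated most of its energy by that time, and all later excess work can be charged to what remains.

**Contributions.** Throughout, $d$ is fixed and constants may depend on it.

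- *A lower bound on lattices.* Let $d\ge2$, $\rho\asymp\alpha^{(3d+1)/8}$ and $\varepsilon\asymp\alpha^{(d+6)/4}$, with small constants. Before reaching accuracy $\varepsilon$, FISTA activates $\widetilde\Omega(\rho^{-4d/(3d+1)})$ distinct vertices and spends $\widetilde\Omega(\rho^{-(4d+2)/(3d+1)})$ work (Theorem 4.4).
- *An upper bound with the same limiting exponent.* For $d\ge3$ the overhead is $O(\rho^{-(4d+6)/(3d+1)})$, for every $\alpha$ and without a confinement hypothesis (Theorem 4.5).
- *Consequences by dimension.* For the parameters of the first item, confinement to the optimal support and its boundary fails for $d\ge2$. The accelerated bound fails for $d\ge4$, and FISTA loses to ISTA for $d\ge6$ (Corollary 4.8).
- *A planar example.* One pendant path makes the accelerated bound fail on the planar grid, if the run ends at two consecutive accurate iterates (Theorem 4.9).

## 2 Related work

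Local PageRank computation goes back to [ACL06], and the analysis of ISTA on (RPPR) to [FRS+19].

**Accelerated local algorithms.** Fountoulakis and Yang [FY22] asked for an algorithm with work $\widetilde O(1/(\rho\sqrt\alpha))$. After progress in [MWP23, WY26], this was achieved by Cui, Wei and Yang [CWY26] with randomization and by Zhou [Zho26] deterministically. For the approximation notion of [ACL06], [LXYZ26] obtains almost linear expected work using idealized linear solves. These algorithms use active sets, linear solvers or continuation, and their analyses do not apply to standard FISTA.

**Lower bounds for FISTA.** The closest result is [FM26, Proposition D.4], which gives $\Omega(m)$ work on a star with $m$ leaves. There $\rho=\Theta(1/m)$, so the example is compatible with the accelerated bound, as [Zho26] points out. Our examples have bounded degree and exceed that bound by a power of $1/\rho$.

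**Momentum and waves.** The description of momentum methods by damped wave equations is well established; see [CY18] for obstacle problems. Berthier and Li [BL22] use Fourier analysis to derive a wave limit for linear accelerated gossip on $\mathbb Z^d$. Caflisch et al. [COST13] study how $L^1$ terms compress the supports of solutions of PDEs, including a wave equation. We borrow this viewpoint, but work with the exact discrete nonlinear iteration. Our tools are standard: stationary phase, the energy inequality for inertial methods, and testing an equation against the sign of its solution, as in Kato's inequality.

## 3 Preliminaries and notation

Graphs are simple, connected and unweighted, and $\alpha,\rho,\varepsilon\in(0,1)$. A point $x$ is *$\varepsilon$-accurate* if $F_\rho(x)-F_\rho(x^\star)\le\varepsilon$. We write $\langle t\rangle=1+|t|$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending on $d$, and a tilde also hides powers of $\log(1/(\alpha\rho\varepsilon))$. Set

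$$T=\alpha^{-1/2},\qquad q=1-\sqrt\alpha,\qquad \Lambda=\begin{cases}\log(2/\alpha),&d=2,\\1,&d\ge3.\end{cases}$$

When $T$ is used as an iteration count, it is rounded down.

### 3.1 The FISTA algorithm

Let $\beta=(1-\sqrt\alpha)/(1+\sqrt\alpha)$ and $x_{-1}=x_0=0$. FISTA computes

$$y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=\operatorname{prox}\big(y_k-\nabla f(y_k)\big),$$

where $\operatorname{prox}$ soft-thresholds coordinate $n$ at level $\alpha\rho\sqrt{\deg n}$. ISTA is the case $\beta=0$. Following [FM26], the cost of $N$ iterations is

$$\operatorname{Work}(N)=\sum_{k<N}\big(\operatorname{vol}(\operatorname{supp}y_k)+\operatorname{vol}(\operatorname{supp}x_{k+1})\big).$$

With $V_k=\operatorname{vol}(\operatorname{supp}x_k)$, we have $\sum_{k\le N}V_k\le\operatorname{Work}(N)\le3\sum_{k\le N}V_k$.

**Fact 3.1.** *On a finite graph:*

*(a) $\operatorname{vol}(S^\star)\le1/\rho$, and the ISTA iterates are supported in $S^\star$ [FRS+19, Theorems 1 and 2].*

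*(b) If $S^\star$ is nonempty, it is connected and contains $v$ [Zho26, Lemma 5].*

*(c) $\|x^\star\|_2\le1$, and FISTA satisfies $F_\rho(x_k)-F_\rho(x^\star)\le\alpha q^k$ [FM26, Lemma A.1 and Fact A.2].*

Suppose a finite graph agrees with an infinite one on the ball of radius $N+1/\rho+2$ around $v$. Then the first $N$ iterates coincide. By (a) and (b), the finite minimizer also satisfies the optimality conditions of the infinite problem on $\ell_2$. So Fact 3.1 holds on our infinite graphs, and our results hold on their sufficiently large finite truncations.

### 3.2 Rescaling

Put $z_k=\alpha^{-1}D^{-1/2}x_k$ and $z^\star=\alpha^{-1}D^{-1/2}x^\star$. From now on, inner products and norms are degree-weighted:

$$\langle u,w\rangle=\sum_n\deg(n)u(n)w(n),\qquad\|u\|^2=\langle u,u\rangle,\qquad\|u\|_1=\sum_n\deg(n)|u(n)|.$$

We also write $\|u\|_B^2=\langle u,Bu\rangle$ and $\dot u_k=u_k-u_{k-1}$. Define

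$$P=D^{-1}A,\qquad W=\tfrac12(I+P),\qquad M=(1-\alpha)W,\qquad K=I-M,\qquad b=e_v/\deg v.$$

These operators are self-adjoint, $0\preceq W\preceq I$, and $\langle b,u\rangle=u(v)$. The objective becomes $F_\rho(x)=\alpha^2\Phi(z)$ with $\Phi(z)=\frac12\|z\|_K^2-z(v)+\rho\|z\|_1$. FISTA becomes

$$z_{k+1}=M(z_k+\beta\dot z_k)+b-\rho\sigma_{k+1},\tag1$$

where $|\sigma_k|\le1$ entrywise and $\sigma_k=\operatorname{sign}z_k$ on $\operatorname{supp}z_k$. Both $z_k$ and $\sigma_k$ are supported within distance $k$ of $v$. Optimality gives

$$Kz^\star=b-\rho\sigma^\star,\qquad|\sigma^\star|\le1,\qquad\Phi(z)-\Phi(z^\star)\ge\tfrac12\|z-z^\star\|_K^2.\tag2$$

## 4 FISTA's work analysis on lattices

We first describe the iteration without thresholding, then relate support sizes to dissipated energy, and finally combine the two. Proofs are in Appendices A and B.

### 4.1 The wave emitted by the seed

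Let $\Gamma_0=0$, $\Gamma_1=I$, $\Gamma_{k+1}=W(2\Gamma_k-\Gamma_{k-1})$ and $G_k=q^{k-1}\Gamma_k$. Since $(1-\alpha)(1+\beta)=2q$ and $(1-\alpha)\beta=q^2$, equation (1) gives

$$z_k=\sum_{j=1}^kG_{k+1-j}(b-\rho\sigma_j),\qquad\dot z_k=G_kb-\rho\sum_{j=1}^k\dot G_{k+1-j}\sigma_j.\tag3$$

Write a spectral value of $W$ as $\cos^2\theta$ with $\theta\in[0,\pi/2]$. Then $K=\sin^2\theta+\alpha\cos^2\theta$, and the recurrence has characteristic roots $e^{\pm i\theta}\cos\theta$. Hence

$$\Gamma_k=\cos^{k-1}\!\theta\,\frac{\sin k\theta}{\sin\theta},\qquad\dot\Gamma_k=\cos^{k-2}\!\theta\,\cos k\theta,\qquad\dot G_k=q^{k-1}\dot\Gamma_k-\sqrt\alpha\,q^{k-2}\Gamma_{k-1},\tag4$$

$$R_k:=I-K\sum_{j\le k}G_j=(q\cos\theta)^k\big(\cos k\theta+\sqrt\alpha\cot\theta\sin k\theta\big).\tag5$$

For (5), both sides solve the recurrence of $G_k$ and agree at $k=0,1$.

Now let the graph be $\mathbb Z^d$ with $d\ge2$ and $v=0$. The operators above are Fourier multipliers in $\xi\in[-\pi,\pi]^d$, with $\sin^2\theta=\frac1d\sum_j\sin^2(\xi_j/2)$. Thus

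$$\theta\asymp|\xi|,\qquad\theta=\nu|\xi|+O(|\xi|^3),\qquad\nu=1/(2\sqrt d).$$

Fix a smooth, radial, radially nonincreasing function $\chi$ that equals $1$ on $|\xi|\le1$ and $0$ on $|\xi|\ge2$. Put $\varphi_2=1-\chi$, and $\varphi_h(\xi)=\chi(\xi/h)-\chi(2\xi/h)$ for $h=1,\frac12,\frac14,\dots$. Let $g_k=\Gamma_kb$, and let $g_{k,h}$ be the result of applying the multiplier $\varphi_h$ to it. Then $g_k=\sum_hg_{k,h}$.

**Lemma 4.1.** *For every fixed $m$, all $k\ge1$ and all dyadic $h\le2$,*

$$h|g_{k,h}(n)|+|\dot g_{k,h}(n)|\lesssim h^de^{-ckh^2}\langle hk\rangle^{-(d-1)/2}\langle h(|n|-\nu k)\rangle^{-m},\tag6$$

*where $c>0$. Consequently $\sum_k\|g_{k,h}\|_1\lesssim h^{-(d+5)/2}$. If $d=2$, then also $|g_k(0)|\lesssim1/k$ and $\sum_k|\dot g_k(n)|\lesssim\langle n\rangle^{-3/4}$.*

### 4.2 Dissipation and spurious activations

Define the energy, its decrease, and a subgradient of $\Phi$ at $z_k$ by

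$$E_k=\Phi(z_k)-\Phi(z^\star)+\tfrac12\|\dot z_k\|^2,\qquad\Delta_k=E_{k-1}-E_k,\qquad\zeta_k=Kz_k-b+\rho\sigma_k.$$

Volume in excess of $2/\rho$ must be paid for with energy.

**Lemma 4.2.** *On any graph of bounded degree, for $k\ge1$,*

$$\Delta_k\ge\tfrac12\|\dot z_{k-1}\|_K^2+\tfrac12\|\zeta_k\|^2\qquad\text{and}\qquad V_k\le\frac2\rho+\frac{2\Delta_k}{\rho^2}.$$

On a lattice the energy decays polynomially, long before the rate in Fact 3.1(c) takes effect.

**Lemma 4.3.** *On $\mathbb Z^d$ with $d\ge2$, for dyadic $h\le1$ and $k\ge h^{-2}/2$,*

$$E_k\lesssim\Lambda h^{d-2}+\rho h^{-(d+5)/2}.$$

Apart from $\Lambda$, the two terms balance at $h\asymp\rho^{2/(3d+1)}$. This scale governs both of the next theorems.

### 4.3 Work bounds

**Theorem 4.4 (Lower bound).** *For each $d\ge2$ there is $c_d>0$ with the following property. If $\alpha\le c_d$ and $\rho\le c_d\,\alpha^{(3d+1)/8}$, then FISTA on $\mathbb Z^d$ satisfies:*

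1. *$F_\rho(x_k)-F_\rho(x^\star)>c_d\,\alpha^{(d+6)/4}$ for all $0\le k\le T$;*
2. *$\operatorname{vol}\big(\bigcup_{k\le T}\operatorname{supp}x_k\big)\ge c_d\,T^d/\Lambda$;*
3. *$\operatorname{Work}(T)\ge c_d\,T^{d+1/2}/\Lambda$.*

By item 1, these costs are incurred before the first accurate iterate. Item 2 is tight up to the factor $\Lambda$, since only $O(T^d)$ vertices can be reached in $T$ steps.

**Theorem 4.5 (Upper bound).** *For $d\ge3$ and all $\alpha,\rho,\varepsilon\in(0,1)$, FISTA on $\mathbb Z^d$ reaches an $\varepsilon$-accurate iterate with work*

$$O\Big(\frac1\rho\min\big\{\alpha^{-1/2},\rho^{-2/d}\big\}\log\frac2\varepsilon+\rho^{-(4d+6)/(3d+1)}\Big).$$

**Corollary 4.6.** *Let $d\ge3$ and let $\rho$ be sufficiently small. Let $\mathcal W_d(\rho)$ be the supremum over $\alpha\in(0,1)$ of the work that FISTA needs on $\mathbb Z^d$ to reach accuracy $\rho^2$. Then*

$$\rho^{-\frac43-\frac2{9d+3}}\lesssim\mathcal W_d(\rho)\lesssim\rho^{-\frac43-\frac{14}{9d+3}}.$$

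### 4.4 FISTA can be worse than ISTA on a lattice

**Proposition 4.7.** *For $d\ge2$ and every $\alpha$, ISTA on $\mathbb Z^d$ reaches accuracy $\varepsilon$ with work $O(\rho^{-1-2/d}\log(2/\varepsilon))$.*

**Corollary 4.8.** *Take $\rho=c_d\alpha^{(3d+1)/8}$ and $\varepsilon=c_d\alpha^{(d+6)/4}$, and let $\alpha\to0$. Up to its first $\varepsilon$-accurate iterate, FISTA on $\mathbb Z^d$ satisfies the following.*

| Dimension | Quantity | Exceeds | By a factor $\widetilde\Omega(\rho^{-a})$, with $a=$ |
|---|---|---|---|
| $d\ge2$ | volume ever activated | $1/\rho$ | $\frac{d-1}{3d+1}$ |
| $d\ge4$ | work | $1/(\rho\sqrt\alpha)$ | $\frac{d-3}{3d+1}$ |
| $d\ge6$ | work | ISTA's work on the same instance | $\frac{d^2-5d-2}{d(3d+1)}$ |
| $d\ge8$ | work | $1/(\alpha\rho)$ | $\frac{d-7}{3d+1}$ |

**Remark.** Over-regularizing as in [FM26] replaces $\rho$ by $2\rho$ and leaves these exponents unchanged. An optimal support together with its vertex boundary has volume at most $(2d+1)/\rho$. So for these parameters the confinement sought in [FM26, Theorem 4.4 and Remark 4.5] fails for every $d\ge2$. For $d\ge4$, no sharper analysis can remove the overhead from [FM26, Theorem 4.3].

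### 4.5 A planar example

In the plane a single wave front is too thin to violate the accelerated bound. A pendant path, however, oscillates and emits many fronts. Let $\mathcal G_\ell$ be $\mathbb Z^2$ with a path of $\ell$ edges attached at the origin, and put the seed at the free end. This graph is planar and has maximum degree five.

**Theorem 4.9.** *Let $T$ be sufficiently large, and set*

$$\alpha=T^{-2},\qquad\ell=\lceil\sqrt T\log^2T\rceil,\qquad\rho=T^{-7/4}/\log^5T.$$

*On $\mathcal G_\ell$, FISTA satisfies*

$$\operatorname{Work}(T)=\widetilde\Theta(T^3)=\widetilde\Theta(\rho^{-8/7}\alpha^{-1/2}).$$

*The same lower bound holds for $\operatorname{Work}(N)$ whenever $x_{N-1}$ and $x_N$ are both $\alpha^3\rho^2$-accurate.*

## 5 Conclusion, limitations and future work

Equal degrees and polynomial growth do not make FISTA local. In the worst case over $\alpha$, its work exponent on $\mathbb Z^d$ tends to $4/3$, while the upper bound on ISTA's exponent tends to $1$.

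We do not determine the exact exponent in a fixed dimension: the bounds in Corollary 4.6 differ by $4/(3d+1)$. The dimensions four and six in Corollary 4.8 are sufficient, and we do not claim that they are necessary. In particular, the accelerated bound remains undecided on the unmodified lattices $\mathbb Z^2$ and $\mathbb Z^3$. Theorem 4.9 does not exclude an isolated accurate iterate at an earlier time. All results on FISTA concern the standard step size and momentum.

## A Proofs

We begin with three standard estimates. Let $\mathcal A=\{\eta\in\mathbb R^d:\frac12\le|\eta|\le2\}$.

**Lemma A.1 (Wave kernel).** *Let $0<h\le1$ and $t\in\mathbb R$, and let $a$ be smooth and supported in $\mathcal A$. The function $J(n)=\int e^{i(n\cdot\xi+t|\xi|)}a(\xi/h)\,d\xi$ on $\mathbb Z^d$ satisfies, for each $m$,*

$$|J(n)|\le Ch^d\langle ht\rangle^{-(d-1)/2}\langle h(|n|-|t|)\rangle^{-m},\qquad\|J\|_1\le C\langle ht\rangle^{(d-1)/2}.$$

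*Here $C\le C'\|a\|_{C^{m'}}$, with $C'$ and $m'$ depending only on $d$ and $m$.*

*Proof.* For the first bound, rescale to $h=1$ and allow $n\in\mathbb R^d$. Use polar coordinates $\xi=r\omega$. If $|n|\le1$, integrate by parts in $r$. If $|n|>1$, stationary phase on the sphere [Sog17, Theorem 1.2.1] gives

$$\int_{S^{d-1}}e^{irn\cdot\omega}a(r\omega)\,d\omega=|n|^{-(d-1)/2}\sum_\pm e^{\pm ir|n|}A_\pm(r,n).$$

The functions $A_\pm$ are supported in $\frac12\le r\le2$. Each of their $r$-derivatives is bounded, uniformly in $n$, by finitely many derivatives of $a$. Integrate by parts in $r$, and use $\langle t\rangle\le\langle n\rangle\langle|n|-|t|\rangle$.

For the second bound take $m=d+1$. The number of lattice points with $j\le h\big||n|-|t|\big|\le j+1$ is $O(h^{-d}(\langle ht\rangle+j)^{d-1})$, and we sum over $j\ge0$. ∎

**Lemma A.2 (Energy inequality).** *Suppose $u_{k+1}=M(u_k+\beta\dot u_k)+f_{k+1}$ in $\ell_2$, and put $H_k=\frac12\|u_k\|_K^2+\frac12\|\dot u_k\|^2$. Then*

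$$H_{k+1}+\tfrac12\|\dot u_k\|_K^2+\tfrac12\|\dot u_{k+1}-\beta\dot u_k\|_M^2\le H_k+\langle f_{k+1},\dot u_{k+1}\rangle.$$

*Proof.* The recurrence reads $Ku_{k+1}+M(\dot u_{k+1}-\beta\dot u_k)=f_{k+1}$. Pairing it with $2\dot u_{k+1}$ and using $K+M=I$ gives

$$\|u_{k+1}\|_K^2-\|u_k\|_K^2+\|\dot u_{k+1}\|^2-\beta^2\|\dot u_k\|_M^2+\|\dot u_{k+1}-\beta\dot u_k\|_M^2=2\langle f_{k+1},\dot u_{k+1}\rangle.$$

Finally, $\beta^2\|\dot u_k\|_M^2\le\|\dot u_k\|^2-\|\dot u_k\|_K^2$. ∎

**Lemma A.3 (Faber–Krahn).** *If $u$ is supported on a finite set $S\subset\mathbb Z^d$, then $\|u\|^2\lesssim|S|^{2/d}\|u\|_K^2$.*

*Proof.* We have $|\hat u|^2\le|S|\sum_nu(n)^2$. Hence at least half of $\int|\hat u|^2$ comes from $|\xi|\ge c|S|^{-1/d}$, for a small constant $c$. On that region $K\ge\sin^2\theta\gtrsim|S|^{-2/d}$. ∎

**Proof of Lemma 4.1.** Let $h\le1$ and $\xi=h\eta$ with $\eta\in\mathcal A$. On $|\xi|\le2$ the function $\theta^2$ is smooth and equals $\nu^2|\xi|^2+O(|\xi|^4)$, and $\cos\theta\ge\cos1$. Therefore

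$$\frac{\theta-\nu|\xi|}{h^3},\qquad\frac{\sin\theta}h,\qquad\frac h{\sin\theta},\qquad\frac{\log\cos\theta}{h^2}\tag7$$

are bounded on $\mathcal A$, together with all their $\eta$-derivatives, uniformly in $h$. The last of them is at most a negative constant. It follows that

$$e^{\pm ik\theta}\cos^k\theta=e^{\pm i\nu k|\xi|}a(\eta),\qquad\|a\|_{C^{m'}(\mathcal A)}\lesssim\langle kh^2\rangle^{m'}e^{-2ckh^2}\lesssim e^{-ckh^2}.$$

Now (4) and Lemma A.1 give (6).

Let $h=2$. On $|\xi|\ge1$ the symbol $w$ of $W$ lies in an interval $[0,1-c_1]$. On a complex neighborhood of this interval, both characteristic roots $w\pm\sqrt{w^2-w}$ have modulus at most $1-c_2$. So the polynomial $\Gamma_k(w)$ is bounded there by $k(1-c_2)^{k-1}$. By Cauchy's estimates, each derivative of the symbol $\varphi_2\Gamma_k$ is exponentially small in $k$. Integration by parts gives (6).

Summing (6) over $n$ as in Lemma A.1 gives $\|g_{k,h}\|_1\lesssim h^{-1}e^{-ckh^2}\langle hk\rangle^{(d-1)/2}$. The sum of this over $k$ is $O(h^{-(d+5)/2})$.

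Let $d=2$. Then $|g_k(0)|\lesssim\sum_hh\langle hk\rangle^{-2}\lesssim1/k$. For the last claim, put $\Xi=\langle h(|n|-\nu k)\rangle$. We have $\langle hn\rangle\lesssim\langle hk\rangle\Xi$, $\langle h^2n\rangle\lesssim\langle h^2k\rangle\Xi$ and $\sum_k\Xi^{-2}\lesssim1/h$. So (6) with $m=4$ gives

$$\sum_k|\dot g_{k,h}(n)|\lesssim h\langle hn\rangle^{-1/2}\langle h^2n\rangle^{-1}.$$

The sum over dyadic $h$ is dominated by $h\asymp\langle n\rangle^{-1/2}$ and is $O(\langle n\rangle^{-3/4})$. ∎

**Proof of Lemma 4.2.** By the properties of $\sigma_k$,

$$\langle\sigma_k,\dot z_k\rangle\ge\|z_k\|_1-\|z_{k-1}\|_1.\tag8$$

Apply Lemma A.2 to (1) and use (8). Since $\zeta_k=-M(\dot z_k-\beta\dot z_{k-1})$ and $M^2\preceq M$, the first inequality follows.

Let $s=\operatorname{sign}z_k$, with $s=0$ off the support. As $\|Mz_k\|_1\le\|z_k\|_1$, we have $\langle s,Kz_k\rangle\ge0$. Pairing the definition of $\zeta_k$ with $s$ gives

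$$\rho V_k\le1+\|\zeta_k\|\sqrt{V_k}\le1+\frac{\rho V_k}2+\frac{\|\zeta_k\|^2}{2\rho}.$$

Rearrange and use $\|\zeta_k\|^2\le2\Delta_k$. ∎

**Proof of Lemma 4.3.** Write $b=b^{\rm lo}+b^{\rm hi}$, where $b^{\rm lo}$ is obtained from $b$ by the multiplier $\chi(2\xi/h)$. Then $G_jb^{\rm hi}=q^{j-1}\sum_{h'\ge h}g_{j,h'}$. The sequence

$$u_k=z_k-\sum_{j\le k}G_jb^{\rm hi}-K^{-1}b^{\rm lo}$$

satisfies the recurrence of Lemma A.2 with $f_k=-\rho\sigma_k$ and $u_{-1}=u_0=-K^{-1}b^{\rm lo}$. By (8),

$$\langle f_k,\dot u_k\rangle\le-\rho\big(\|z_k\|_1-\|z_{k-1}\|_1\big)+\rho\|G_kb^{\rm hi}\|_1.$$

Summing and using Lemma 4.1, we get

$$H_k+\rho\|z_k\|_1\le\tfrac12\|b^{\rm lo}\|_{K^{-1}}^2+\rho\sum_j\|G_jb^{\rm hi}\|_1\lesssim\int_{|\xi|\le h}\frac{d\xi}{\alpha+|\xi|^2}+\rho h^{-(d+5)/2}.$$

The integral is $O(\Lambda h^{d-2})$.

Completing the square shows that $\Phi(z_k)-\Phi(z^\star)\le\frac12\|z_k-K^{-1}b\|_K^2+\rho\|z_k\|_1$. Moreover, $z_k-K^{-1}b=u_k-K^{-1}R_kb^{\rm hi}$ and $\dot z_k=\dot u_k+G_kb^{\rm hi}$. Thus

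$$E_k\le2H_k+\rho\|z_k\|_1+\|R_kb^{\rm hi}\|_{K^{-1}}^2+\|G_kb^{\rm hi}\|^2.$$

Use (4), (5), Cauchy–Schwarz and the identity $K=\sin^2\theta\,(1+\alpha\cot^2\theta)$. They show that the symbols $R_k^2/K$ and $G_k^2$ are at most $\cos^{2k-2}\theta/\sin^2\theta$. For $k\ge h^{-2}/2$, the last two terms are therefore bounded by a constant times

$$\int_{|\xi|\ge h/2}|\xi|^{-2}e^{-ck|\xi|^2}\,d\xi\lesssim h^{d-2}.\qquad∎$$

**Proof of Theorem 4.4.** Assume that $T$ is large and $\rho\le c_0\alpha^{(3d+1)/8}$, where $c_0$ is a small constant. Hidden constants below do not depend on $c_0$. Choose a dyadic $h$ with $T^{-1/2}\le h<2T^{-1/2}$. Then

$$T\asymp h^{-2},\qquad\sqrt\alpha\le h^2,\qquad\rho\le c_0h^{(3d+1)/2}.$$

For $0\le k\le T$, define real test functions on $\mathbb Z^d$ by

$$\hat\psi_k=\varphi_h\sin k\theta,\qquad\hat\phi_k=\varphi_h\cos k\theta.$$

*The linear wave correlates with the test functions.* On the support of $\varphi_h$ we have $(q\cos\theta)^k\gtrsim1$, $k\theta=\nu k|\xi|+O(h)$ and $\sqrt\alpha\cot\theta=O(h)$. The integral $\int\varphi_1(\eta)\cos^2(t|\eta|)\,d\eta$ is positive and continuous in $t\ge0$, and has a positive limit at infinity. So it is bounded below. The same holds for $\sin^2$ on $t\ge1$. Since $\langle b,u\rangle=u(0)$, formulas (4) and (5) give

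$$\langle R_kb,\phi_k\rangle\gtrsim h^d\quad(0\le k\le T),\qquad\langle G_kb,\psi_k\rangle\gtrsim h^{d-1}\quad(T/2\le k\le T).\tag9$$

*Thresholding cannot cancel the correlation.* Let $1\le j\le T$, and consider the symbols

$$\hat\phi_k,\qquad\dot G_j\hat\psi_k,\qquad h^{-1}KG_j\hat\phi_k.$$

By (4) and (7), each is a sum of boundedly many terms $e^{it|\xi|}a(\xi/h)$, where $|t|\le2\nu T$ and $a$ has bounded derivatives of every order. By Lemma A.1, the corresponding functions have $\ell_1$ norm $O(h^{-(d-1)/2})$. Recall that $|\sigma_j|,|\sigma^\star|\le1$, and note that

$$\rho T\,h^{-(d-1)/2}\lesssim c_0h^{d-1}.\tag{10}$$

*Item 1.* By (2), (3) and (5),

$$K(z^\star-z_k)=R_kb-\rho\sigma^\star+\rho\sum_{j=1}^kKG_{k+1-j}\sigma_j.$$

Pair this identity with $\phi_k$. By (9), the first term contributes at least a constant times $h^d$. By (10), the others contribute $O(c_0h^d)$. Since $\|\phi_k\|_K^2\lesssim h^{d+2}$, for small $c_0$ we get $\|z_k-z^\star\|_K^2\gtrsim h^{d-2}$. By (2), the objective gap is at least a constant times $\alpha^2h^{d-2}\asymp\alpha^{(d+6)/4}$.

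*Items 2 and 3.* Let $T/2\le k\le T$ and $U_k=\operatorname{supp}\dot z_k$. By (3), (9) and (10), $\langle\dot z_k,\psi_k\rangle\gtrsim h^{d-1}$. Lemma 4.3 gives $\|\dot z_k\|^2\le2E_k\lesssim\Lambda h^{d-2}$. By Cauchy–Schwarz,

$$\sum_{n\in U_k}\psi_k(n)^2\gtrsim h^d/\Lambda.$$

On the other hand, Lemma A.1 gives $\psi_k(n)^2\lesssim h^{3d-1}\langle h(|n|-\nu k)\rangle^{-2}$. Hence

$$\sum_{n\in U_k}\langle h(|n|-\nu k)\rangle^{-2}\gtrsim h^{1-2d}/\Lambda\asymp T^{d-1/2}/\Lambda.\tag{11}$$

In particular, $V_k+V_{k-1}\ge|U_k|\gtrsim T^{d-1/2}/\Lambda$. Summing over $k$ proves item 3.

When (11) is summed over $k$, each vertex contributes $O(1/h)$. So $|\bigcup_kU_k|\gtrsim hT^{d+1/2}/\Lambda\asymp T^d/\Lambda$, which proves item 2. ∎

**Proof of Theorem 4.5.** Call $k$ *heavy* if $V_k>3/\rho$, and *light* otherwise. By Lemma 4.2, a heavy $k$ satisfies $V_k\le6\Delta_k/\rho^2$.

Choose a dyadic $h\le1$ with $h\asymp\rho^{2/(3d+1)}$, and set $k_0=h^{-2}$. Lemma 4.3 gives $E_{k_0}\lesssim h^{d-2}$. Since always $V_k\lesssim k^d$,

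$$\sum_{k\text{ heavy}}V_k\lesssim k_0^{d+1}+\frac{E_{k_0}}{\rho^2}\lesssim h^{-2d-3}\asymp\rho^{-(4d+6)/(3d+1)}.$$

A light index that follows a heavy one has smaller volume than its predecessor, so these indices obey the same bound.

Let $N$ be the index of the first $\varepsilon$-accurate iterate. It remains to count the indices $k\le N$ for which $k-1$ and $k$ are both light, since each has $V_k\le3/\rho$. By Fact 3.1(c), their number is $O(\alpha^{-1/2}\log(2/\varepsilon))$.

For a second bound on their number, note that $z_k-z^\star$ and $\dot z_k$ have $O(1/\rho)$ nonzero entries for such $k$. Convexity, Lemma A.3 and (2) give

$$\Phi(z_k)-\Phi(z^\star)\le\|\zeta_k\|\,\|z_k-z^\star\|\lesssim\rho^{-1/d}\|\zeta_k\|\big(\Phi(z_k)-\Phi(z^\star)\big)^{1/2}.$$

Lemma A.3 also gives $\|\dot z_k\|^2\lesssim\rho^{-2/d}\|\dot z_k\|_K^2$. By Lemma 4.2,

$$E_{k+1}\le E_k\lesssim\rho^{-2/d}(\Delta_k+\Delta_{k+1})=\rho^{-2/d}(E_{k-1}-E_{k+1}).$$

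Thus $E_{k+1}\le E_{k-1}/(1+c\rho^{2/d})$. The energy is nonincreasing, $\alpha^2E_0\le1$, and $\alpha^2E_k>\varepsilon$ for $k<N$. Counting even and odd indices separately shows that there are $O(\rho^{-2/d}\log(2/\varepsilon))$ such indices. ∎

**Proof of Proposition 4.7.** By Fact 3.1(a), ISTA is proximal gradient descent on the problem restricted to $S^\star$, and each step costs $O(1/\rho)$. By Lemma A.3, the quadratic part of this problem is $1$-smooth and $\Omega(\rho^{2/d})$-strongly convex. Since $\|x^\star\|_2\le1$, the linear rate [Bec17, Theorem 10.29] gives $O(\rho^{-2/d}\log(2/\varepsilon))$ steps. ∎

**Proof of Corollaries 4.6 and 4.8.** If $\rho=c_d\alpha^{(3d+1)/8}$, then $T\asymp\rho^{-4/(3d+1)}$. Theorem 4.4 then gives activated volume $\Omega(\rho^{-4d/(3d+1)}/\Lambda)$ and work $\Omega(\rho^{-(4d+2)/(3d+1)}/\Lambda)$. The table follows by comparing exponents and using Proposition 4.7.

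Let $d\ge3$. The accuracy threshold in Theorem 4.4 is of order $\rho^{2(d+6)/(3d+1)}$, which exceeds $\rho^2$ for small $\rho$. This gives the lower bound in Corollary 4.6. The upper bound follows from Theorem 4.5, because $1+2/d<(4d+6)/(3d+1)$. ∎

## B A planar lower bound

We show that the pendant path acts as a filter on the lattice wave. The filter keeps the wave pointwise small but amplifies one frequency, so the wave must occupy a large region.

### B.1 Construction

Write the path as $w_0=0,w_1,\dots,w_\ell=v$, and take the parameters of Theorem 4.9. Let $\tilde g_k=\Gamma_kb$ on $\mathcal G_\ell$. We keep $g_k$ for the wave on the plain lattice $\mathbb Z^2$, and write $P_0$ and $b_0=e_0/4$ for that lattice's walk and seed. The norm of a restriction to $\mathbb Z^2$ is denoted by $\|\cdot\|_{\mathbb Z^2}$.

For $0<|s|<1$, define $\kappa$ by $e^\kappa=2/s-1$, so that $\operatorname{Re}\kappa>0$. Since $\|\Gamma_k\|\le k$, the recurrence for $\Gamma_k$ gives, on either graph,

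$$\sum_k\Gamma_ks^k=s\big(I-(2s-s^2)W\big)^{-1}=\frac2{2-s}(\cosh\kappa-P)^{-1}.\tag{12}$$

Put $u^0=(\cosh\kappa-P_0)^{-1}b_0$ and $\gamma=u^0(0)\sinh\kappa$.

### B.2 Results

**Lemma B.1 (Transfer function).** *For $n\in\mathbb Z^2$,*

$$\sum_k\tilde g_k(n)s^k=\Theta(s)\sum_kg_k(n)s^k,\qquad\Theta(s)=\frac1{\cosh\ell\kappa+\gamma\sinh\ell\kappa}.$$

*The function $\Theta$ is analytic on $|s|<1$, and $|\Theta|\le1/\sinh(\ell\operatorname{Re}\kappa)$. If $\frac12\le|s|\le e^{-1/T}$, then $|\gamma|\lesssim|1-s|\log T$.*

*Proof.* Let $u=(\cosh\kappa-P)^{-1}b$ on $\mathcal G_\ell$, and put $\Theta=u(w_1)-u(0)\cosh\kappa$. By (12), $u$ is analytic and vanishes at $s=0$, where $\cosh\kappa$ has a simple pole. So $\Theta$ is analytic.

The equations at the lattice vertices say that $(\cosh\kappa-P_0)(u|_{\mathbb Z^2})=\Theta b_0$. Hence $u|_{\mathbb Z^2}=\Theta u^0$. The equations along the path then give

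$$u(w_j)=\frac{\Theta}{\sinh\kappa}\big(\gamma\cosh j\kappa+\sinh j\kappa\big).$$

At the seed we have $u(w_\ell)\cosh\kappa-u(w_{\ell-1})=1$, which yields the formula for $\Theta$.

By Fourier inversion, $4\gamma$ is the average over $\xi$ of

$$\frac{\sinh\kappa}{\cosh\kappa-\cos2\theta}=\tfrac12\coth(\kappa/2+i\theta)+\tfrac12\coth(\kappa/2-i\theta).$$

So $\operatorname{Re}\gamma\ge0$, and hence $|1+\gamma|\ge\max\{1,|1-\gamma|\}$. The bound on $\Theta$ now follows from $2/\Theta=(1+\gamma)e^{\ell\kappa}+(1-\gamma)e^{-\ell\kappa}$.

Finally, $\sinh\kappa=2(1-s)/(s(2-s))$. By (12) and the bound $|g_k(0)|\lesssim1/k$, we have $|u^0(0)|\lesssim\log T$ in the stated range. ∎

**Lemma B.2 (The wave is pointwise small).** *For $k\le T$ and $n\in\mathbb Z^2$, $|\tilde g_k(n)|\lesssim\langle n\rangle^{-3/4}\log^2T$.*

*Proof.* Let $\vartheta_j$ be the Taylor coefficients of $\Theta(s)/(1-s)$. By Lemma B.1, $\tilde g_k(n)=\sum_{j<k}\vartheta_j\dot g_{k-j}(n)$. By Lemma 4.1, it suffices to prove $|\vartheta_j|\lesssim\log^2T$ for $j\le T$.

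We apply Cauchy's formula on the circle $s=e^{-1/T+i\omega}$, $|\omega|\le\pi$. There

$$|e^\kappa|^2=(2e^{1/T}-1)^2+4e^{1/T}(1-\cos\omega).$$

So $\operatorname{Re}\kappa\asymp1/T+\omega^2$, and also $|1-s|\asymp1/T+|\omega|$. If $|\omega|\ge T^{-1/8}$, Lemma B.1 gives $|\Theta|\lesssim e^{-cT^{1/4}}$.

Now let $|\omega|\le T^{-1/8}$. Then

$$|\gamma|\lesssim(1/T+|\omega|)\log T=o(1),\qquad\ell\operatorname{Re}\kappa\gtrsim(T^{-1/2}+|\omega|)\log^2T.$$

For large $T$ this gives $|\gamma|\le\frac12\tanh(\ell\operatorname{Re}\kappa)\le\frac12|\coth\ell\kappa|$. With $\tau=\ell\operatorname{Im}\kappa$, we obtain

$$|\Theta|\le\frac2{|\cosh\ell\kappa|}\lesssim\frac1{T^{-1/2}+|\cos\tau|}.$$

Since $d\kappa/d\omega=-2i/(2-s)$, we have $d\tau/d\omega=-(2+o(1))\ell$, and $\tau=0$ at $\omega=0$. Changing variables, for $j\le T$,

$$|\vartheta_j|\lesssim\int_{-\pi}^\pi\frac{|\Theta|}{|1-s|}\,d\omega\lesssim1+\int_0^\ell\frac{d\tau}{(T^{-1/2}+\tau)(T^{-1/2}+|\cos\tau|)}.$$

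The interval $[0,1]$ contributes $O(\log T)$. Each interval $[p,p+1]$ with $p\ge1$ contributes $O(p^{-1}\log T)$. The total is $O(\log^2T)$. ∎

**Lemma B.3 (Resonance).** *$\sum_{k\le T}\|\tilde g_k\|_{\mathbb Z^2}\gtrsim T^{5/4}/\log^4T$.*

*Proof.* Take $\kappa=\delta+i\pi/(2\ell)$ with $\delta=T^{-1}\log^2T$, and let $s=2/(1+e^\kappa)$. Then $|1-s|\lesssim1/\ell$, and

$$|s|^{-1}=e^{\delta/2}|\cosh(\kappa/2)|\ge e^{\delta/2}\cos\frac\pi{4\ell}\ge e^{\delta/3}.$$

We have $|\cosh\ell\kappa|=\sinh\ell\delta\lesssim T^{-1/2}\log^4T$. By Lemma B.1, $|\gamma\sinh\ell\kappa|\lesssim T^{-1/2}$. Hence $|\Theta|\gtrsim T^{1/2}/\log^4T$.

The annulus $\big|2\nu|\xi|-\pi/(2\ell)\big|\le\delta$ has area of order $\delta/\ell$. On it $2\theta=\pi/(2\ell)+O(\delta)$, because $\ell^{-3}\le\delta$. Therefore

$$|\cosh\kappa-\cos2\theta|=2\,|\sinh(\kappa/2+i\theta)\sinh(\kappa/2-i\theta)|\lesssim\delta/\ell.$$

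Plancherel's identity gives $\|u^0\|^2\gtrsim\ell/\delta\ge T^{3/2}$. By (12) and Lemma B.1,

$$\sum_k|s|^k\|\tilde g_k\|_{\mathbb Z^2}\gtrsim|\Theta|\,\|u^0\|\gtrsim T^{5/4}/\log^4T.$$

The terms with $k>T$ contribute at most $\sum_{k>T}ke^{-\delta k/3}=o(1)$. ∎

**Proof of Theorem 4.9.** The ball of radius $T$ around $v$ has volume $O(T^2)$. This gives $\operatorname{Work}(T)=O(T^3)$, and also $\|\sigma_j\|\lesssim T$ for $j\le T$.

By (4), $\|\dot G_j\|\le2$ for $1\le j\le T$. So (3) gives, for $k\le T$,

$$\|\dot z_k-q^{k-1}\tilde g_k\|\lesssim\rho T^2=T^{1/4}/\log^5T,$$

where $q^{k-1}\gtrsim1$. This bounds $\tilde g_k$ outside $U_k=\operatorname{supp}\dot z_k$. On $U_k$ we use Lemma B.2, together with the bound $\sum_{n\in S}\langle n\rangle^{-3/2}\lesssim|S|^{1/4}$ for finite $S\subset\mathbb Z^2$. We obtain

$$\|\tilde g_k\|_{\mathbb Z^2}\lesssim T^{1/4}/\log^5T+|U_k|^{1/8}\log^2T.$$

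Sum over $k\le T$ and compare with Lemma B.3. For large $T$ the first term is negligible, so $\sum_{k\le T}|U_k|^{1/8}\gtrsim T^{5/4}/\log^6T$. By Hölder's inequality,

$$2\sum_{k\le T}V_k\ge\sum_{k\le T}|U_k|\ge T^{-7}\Big(\sum_{k\le T}|U_k|^{1/8}\Big)^8\gtrsim\frac{T^3}{\log^{48}T}.\tag{13}$$

This proves the lower bound for every $N\ge T$.

Finally, let $N<T$, and suppose that $x_{N-1}$ and $x_N$ are $\alpha^3\rho^2$-accurate. By (2) and $K\succeq\alpha I$, both $z_{N-1}$ and $z_N$ are within distance $\sqrt2\rho$ of $z^\star$. Hence $E_N\le5\rho^2$, and Lemma 4.2 gives

$$\sum_{N<k\le T}V_k\le\frac{2T}\rho+10=O(T^{11/4}\log^5T).$$

This is negligible compared with (13). Therefore $\operatorname{Work}(N)\gtrsim T^3/\log^{48}T$. ∎
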